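# Optimal Vaccination Costs Determine the Contact Network up to Lumping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lumping shrinks a controlled chemical reaction network without changing its optimal values, but leaves open whether other methods could shrink it further. We settle this for the SIR model with vaccination over a weighted network, using one uniform initial condition and costs that depend only on the total susceptible and infected populations. Two undirected networks have the same optimal values for all such costs if and only if they are isomorphic after lumping twin nodes. The same holds for directed networks once the nodes that receive no infection are merged. If immunity wanes, a lumped undirected network with $n$ nodes, none isolated, cannot be replaced by any Lipschitz control-affine system with fewer than $2n$ variables. For graphs with degrees between $1$ and $\Delta$, the result is stable: the optimal values converge exactly when the graphs converge locally-globally. Such graphs can be reduced, with error $\varepsilon$, to undirected weighted networks of contact rate at most $\Delta$ whose size is independent of the graph. For $\Delta\ge3$ and rational parameters, no computable function of $\varepsilon$ bounds that size.

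## I. Introduction

Optimal control of a large chemical reaction network is expensive, so one would like to solve a smaller problem with the same optimal values. Larsen, Toller, Tribastone, Tschaikowski and Vandin [1] showed that a lumping called species equivalence achieves this for controlled reaction networks (CCRNs), and that it can be computed in polynomial time. Their main case study is vaccination over 1558 real contact networks, of which 681 were not reduced at all.

That outcome raises two questions. Could another method reduce such networks exactly? How much more becomes possible if a small error is tolerated? There seems to be ample room, since lumping preserves every block sum from every initial condition, while a modeler often needs only population totals from one. Indeed, under a common vaccination rate and a uniform initial condition, every regular graph collapses to a single node.

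We show that this room disappears when the nodes can be vaccinated independently. The optimal values of costs on two totals determine the lumped network (Theorem 1). For undirected networks without isolated nodes and with waning immunity, lumping also attains the least dimension among all Lipschitz control-affine systems (Theorem 2). Neither result assumes a map between the two state spaces.

For bounded-degree graphs without isolated nodes, approximate optimal values determine the statistics of all colorings (Theorem 3). Hence a graph in this class that replaces another for vaccination also replaces it for every bounded local control model. Approximate reductions of bounded size exist, but among undirected networks of bounded contact rate their size has no computable bound (Theorem 4).

The difficulty is that a competing network may reproduce a curve of totals with entirely different controls. To overcome it, we:

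- insert short pulses of extremal control, which the competitor is forced to copy;
- compute the Lie derivatives that these pulses reveal;
- steer the epidemic so that the force of infection encodes a chosen coloring of the nodes;
- decode that coloring in the competitor.

*Related work.* Necessary and sufficient conditions for optimality preservation are known for partitions of linear systems [2] and for proper lumpings of positive bilinear systems [3]. CLUE [4] finds minimal linear lumpings of uncontrolled polynomial systems. These results give minimality within a class of aggregation maps. Sufficient conditions for merging populations in static SIS vaccination appear in [5].

Local-global convergence is due to [6], [7]. It was recently shown to imply convergence of values in decentralized stochastic control [8]. The easy half of Theorem 3 is a deterministic counterpart of that result. Our contribution is the converse, for one fixed model observed through two numbers.

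Theorem 4 relies on the ineffectiveness of Alon's regularity lemma [9], a consequence of the refutation of the Aldous–Lyons conjecture [10]. It also adapts Kun's expander decomposition [11]. From control theory we borrow observation spaces [12], universal inputs [13] and flatness [14].

*Paper outline.* Section II introduces the model, and Section III identifies what its optimal values reveal. Sections IV and V treat exact and approximate reduction. Section VI concludes, and Section VII contains a postponed proof.

## II. Controlled CRNs over Networks

**Definition 1 (Network).** A network $G=(V,\mu,b)$ consists of a finite set $V$, masses $\mu_i>0$ of sum one, and weights $b_{ij}\ge0$. For $g\in\mathbb R^V$, set
$$\langle g\rangle=\sum_i\mu_ig_i,\qquad (Bg)_i=\sum_jb_{ij}\mu_jg_j .$$
The network is *undirected* if $b$ is symmetric. It is *$\Delta$-bounded* if $\sum_jb_{ij}\mu_j\le\Delta$ and $\sum_jb_{ji}\mu_j\le\Delta$ for all $i$.

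Products of vectors are pointwise, and norms $\|\cdot\|_p$ refer to $\mu$. In a $\Delta$-bounded network, $B$ has norm at most $\Delta$ on every $L^p$.

The vaccination CCRN of [1] has the reactions
$$S_i\xrightarrow{[\underline\alpha;\overline\alpha]}R_i,\quad S_i+I_j\xrightarrow{b_{ij}}I_i+I_j,\quad I_i\xrightarrow{\gamma}R_i,\quad R_i\xrightarrow{\eta}S_i,$$
where the infection constant is absorbed into the time unit. Writing the concentrations as $\mu_iS_i$ and $\mu_iI_i$ gives
$$\partial_tS=-uS-SF+\eta(1-S-I),\qquad \partial_tI=SF-\gamma I,\qquad F=BI, \tag{1}$$
with measurable controls $u_i(t)\in[\underline\alpha;\overline\alpha]$.

Throughout, we fix $0\le\underline\alpha<\overline\alpha$, rates $\gamma,\eta\ge0$ and a horizon $T>0$. Every node starts at $(s_0,i_0)$, where $s_0,i_0>0$ and $s_0+i_0\le1$. A *trajectory* is a solution $x=(S,I)$ from this initial condition. Statements about computability assume rational parameters.

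Outside Section IV, constants in $O(\cdot)$ do not depend on the $\Delta$-bounded networks involved. Along trajectories, $S$ and $I$ are bounded below by a positive constant, and $\|x(t)-x(0)\|_\infty=O(t)$.

Let $\mathcal Y(G)$ be the set of attainable curves of *totals* $y=(\langle S\rangle,\langle I\rangle)$. Since (1) is affine in $u$, this set and the set of trajectories are compact in the uniform norm. The totals determine the vaccination flux:
$$\langle uS\rangle=-\partial_t\langle S+I\rangle+\eta(1-\langle S+I\rangle)-\gamma\langle I\rangle . \tag{2}$$
We therefore omit the auxiliary species that count vaccinations in [1].

**Definition 2 (Value Distance).** A *cost* is a functional $J(y)=\int_0^TL(t,y(t))\,dt+K(y(T))$, where $L$ and $K$ are smooth and 1-Lipschitz in $y$. Set
$$d(G,G')=\sup_J\Big|\min_{\mathcal Y(G)}J-\min_{\mathcal Y(G')}J\Big| .$$

**Lemma 1.** *For $\Delta$-bounded networks, the Hausdorff distance $d_H$ between $\mathcal Y(G)$ and $\mathcal Y(G')$ satisfies $d\le(T+1)d_H$ and $d_H=O(\sqrt d)$.*

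*Proof.* The first bound is immediate. For $y\in\mathcal Y(G)$, the functional $z\mapsto\int|z-y|$ is a uniform limit of costs. Hence some $y'\in\mathcal Y(G')$ has $\int|y'-y|\le d$. Both curves start at the same point and are $O(1)$-Lipschitz, so $\|y'-y\|_\infty=O(\sqrt d)$. ∎

**Definition 3 (Lumped Network).** Two nodes are *twins* if they have equal rows and equal columns in $b$. The lumped network $\hat G$ merges each twin class into one node, adding the masses and keeping the weights. A *source* is a node whose row is zero.

Merging twins is a species equivalence in the sense of [1]. One can also check $\mathcal Y(\hat G)=\mathcal Y(G)$ directly. The class averages of a trajectory solve (1) on $\hat G$, with the control averaged using the weights $\mu_iS_i$. Conversely, a control of $\hat G$ can be copied to all members of a class.

All sources have $I_j=i_0e^{-\gamma t}$. By the same argument, they can be merged into one node carrying their $\mu$-averaged column. In an undirected network, sources are isolated nodes and are already twins.

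**Example 1.** A graph on $n$ vertices is a network with $\mu_i=1/n$ and with $B$ its adjacency matrix. The square, the hexagon and two disjoint triangles have identical totals under any control common to all nodes. The square lumps to two nodes, whereas the other two graphs have no twins.

## III. Observables of Controlled CRNs

A *term* is an expression built from $1,S,I$ by linear combinations, products and applications of $B$. An *observable* is the mean of a term. On states with entries in $[0;1]$, a fixed term is $O(1)$ at every node. The derivative of a fixed observable in a direction $v$ is $O(\|v\|_1)$.

Let $f_\alpha$ be the vector field (1) with $u\equiv\alpha$, acting on observables as a Lie derivative. Let $\mathcal O$ be the smallest vector space of observables that contains the totals and is stable under $f_{\underline\alpha}$ and $f_{\overline\alpha}$.

**Proposition 1 (Probing).** *For every finite $\mathcal F\subset\mathcal O$ there are $C,c>0$ with the following property. If $G,G'$ are $\Delta$-bounded and $x$ is a trajectory of $G$, then some trajectory $x'$ of $G'$ satisfies*
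$$|\Phi(x(t))-\Phi(x'(t))|\le C\,d(G,G')^c\qquad(\Phi\in\mathcal F,\ 0\le t\le T).$$

*Proof.* We prove the bound with any positive $\delta\ge d(G,G')$ in place of $d(G,G')$. The case of distance zero then follows by compactness.

The bound holds for the totals by Lemma 1, and it passes to linear combinations. Suppose it holds with error $s^4=C\delta^c$ for a family $\mathcal F$ that contains the totals. We prove it with error $O(s)$ for $\mathcal F\cup f_\alpha\mathcal F$, where $\alpha\in\{\underline\alpha,\overline\alpha\}$. As observables are bounded, we may assume that $s$ is small.

Reset the control of $x$ to $\alpha$ at all nodes on the windows $[ms;ms+s^2]\subset[0;T]$, $m=0,1,\dots$. Their total length is $O(s)$, so the new trajectory $\tilde x$ is within $O(s)$ of $x$. Let $x'$, with control $u'$, match $\tilde x$ on $\mathcal F$.

Integrating (2) over a window gives $\int\langle(u'-\alpha)S'\rangle=O(s^4)$. Since $\alpha$ is an endpoint of the control interval, all entries of $u'-\alpha$ have the same sign. Hence $\int\|(u'-\alpha)S'\|_1=O(s^4)$, and for $\Phi\in\mathcal F$,
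$$\Phi(x'(ms+s^2))-\Phi(x'(ms))=s^2(f_\alpha\Phi)(x'(ms))+O(s^4).$$
The same expansion holds for $\tilde x$. So the two values of $f_\alpha\Phi$ differ by $O(s^2)$ at the times $ms$, and by $O(s)$ at all times. ∎

The proof is effective: $C$ and $c$ can be computed from $\Delta$ and from expressions for the members of $\mathcal F$ as rational combinations of iterated Lie derivatives.

We next exhibit elements of $\mathcal O$. For a function $\phi$ of a real variable $z$, write $\{\phi\}$ for the vector $S\phi(F)$.

**Proposition 2 (Observables).** *For all polynomials $\phi,q,h$ with $h(0)=0$, the space $\mathcal O$ contains*
$$\Phi_1(\phi)=\langle\{\phi\}\rangle,\qquad \Phi_2(\phi,h)=\langle\{\phi\}\,B\{h\}\rangle,$$
$$\Phi_3(q,h)=\langle S\cdot B\{zq'\}\cdot B\{h\}\rangle+\langle S\,B\theta\rangle,\quad\text{where }\theta=\{h\}B\{zq'\}-\{h'\}B\{zq\}.$$
*If $\eta>0$, it also contains $\Phi_0(\phi)=\langle(1-I)\phi(F)\rangle$.*

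*Proof.* The vector fields that preserve $\mathcal O$ form a Lie algebra $\mathfrak g$. Write $f_\alpha=X-Y+\eta Z-(\alpha+\eta)U$, where
$$X=SF\,\partial_I,\quad Y=SF\,\partial_S+\gamma I\,\partial_I,\quad Z=(1-I)\,\partial_S,\quad U=S\,\partial_S .$$
Subtracting the two extremal fields gives $U\in\mathfrak g$. Moreover $[U,X]=X$, $[U,Y]=0$ and $[U,Z]=-Z$. Hence $X$, $Y$ and $\eta Z$ belong to $\mathfrak g$.

We have $Y\{\phi\}=\{\mathcal A\phi\}$, where $\mathcal A\phi=z\phi+\gamma z\phi'$ raises the degree by exactly one. Starting from $\Phi_1(1)=\langle S\rangle$, we obtain every $\Phi_1(\phi)$. Next,
$$Z\Phi_1(\phi)=\Phi_0(\phi),\qquad X\Phi_1(\phi)=\Phi_2(\phi',z),$$
$$Y\Phi_2(\phi,h)=\Phi_2(\mathcal A\phi,h)+\Phi_2(\phi,\mathcal Ah).$$
This gives $\Phi_0$, and gives $\Phi_2$ by induction on the degree of $h$.

Finally, let $D_q=\{zq\}\,\partial_I-S\,B\{zq'\}\,\partial_S$, so that $D_1=X$. Direct calculation yields
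$$[Y,D_q]I=\{\mathcal A(zq)-\gamma zq\}=\{z\mathcal Aq\},$$
$$[Y,D_q]S=-S\,B\{\mathcal A(zq')+zq\}=-S\,B\{z(\mathcal Aq)'\}.$$
Thus $[Y,D_q]=D_{\mathcal Aq}$, and every $D_q$ lies in $\mathfrak g$. It remains to note that $\Phi_3(q,h)=-D_q\Phi_2(1,h)$. ∎

Let $x^0$ be the trajectory under the constant control $\alpha_0=(\underline\alpha+\overline\alpha)/2$.

**Lemma 2 (Steering).** *For $0<t\le T$ there is $\rho>0$ such that every state that agrees with $x^0(t)$ at the sources, and is within $\rho$ of it at all other nodes, is reachable at time $t$. The radius depends on the network only through $\Delta$ and a lower bound on the nonzero entries of $B1$.*

*Proof.* The target prescribes $I(t)$ and, by (1), $\partial_tI(t)$. At each non-source, add to $I^0$ the cubic polynomial in time that attains these data and has zero value and derivative at time $0$. For small $\rho$, the force $F$ stays bounded away from zero at these nodes. Solve the second equation of (1) for $S$, and then the first for $u$. This gives $S(0)=s_0$ and $u=\alpha_0+O(\rho)$, which is admissible for small $\rho$. ∎

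## IV. Exact Optimality-preserving Reduction

### A. Reconstruction of the Network

**Theorem 1 (Completeness of Lumping).** *Let $G,G'$ be networks, possibly directed, in each of which any two sources are twins. Then $d(G,G')=0$ if and only if $\hat G$ and $\hat G'$ are isomorphic, including masses and weights.*

*Proof.* Sufficiency was shown in Section II. For necessity, we may assume that neither network has twins. Group the nodes into *row classes* of equal rows, and let $G$ have $m$ of them.

Fix a small $t>0$. By Lemma 2, we can choose a trajectory for which $F(t)$ separates the row classes. Indeed, if two rows differ at a non-source column, a generic choice of $I(t)$ separates them. If they differ only at the source column, every choice does. Continue with a control that takes each vertex of $[\underline\alpha;\overline\alpha]^V$ on a set of positive measure in every interval $(t;t+s)$.

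Apply Proposition 1 to $\Phi_1$ and $\Phi_2$ with monomials of degree at most $|V|+|V'|$. By interpolation, the resulting trajectory $x'$ has, at all times, the same values as $x$ of
$$\langle S1_{F=z}\rangle\quad\text{and}\quad\langle S1_{F=z}\,B(S1_{F=w})\rangle\qquad(z\in\mathbb R,\ w\ne0). \tag{3}$$
In particular $F'(t)$ takes $m$ values, so $G'$ has at least $m$ row classes. By symmetry it has exactly $m$.

Number the classes so that $F_a(t)=F'_a(t)$ for $a=1,\dots,m$. By continuity, these equalities persist near $t$. Sources correspond to each other, because they are the nodes with $F=0$.

Let $b_{aj}$ be the common entry of row class $a$ in column $j$, and set $\xi_j=(1,b_{1j},\dots,b_{mj})$. For every non-source class $c$, (3) gives
$$\sum_{j\in c}\mu_jS_j\xi_j=\sum_{j\in c}\mu'_jS'_j\xi'_j$$
near $t$, where each sum runs over the class in the respective network. Differentiate this identity using (1). The infection terms cancel. Since all states are within $O(t)$ of the initial one, the terms containing $\eta$ agree up to $O(t)$, and
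$$\sum_{j\in c}u_j\mu_j\xi_j=\sum_{j\in c}u'_j\mu'_j\xi'_j+O(t)$$
at almost all times just after $t$.

Let $t\to0$ along a sequence on which the numbering is constant. By our choice of control, the zonotope $\mathcal Z_c=\sum_{j\in c}[\underline\alpha;\overline\alpha]\mu_j\xi_j$ is contained in its counterpart $\mathcal Z'_c$. The sum of the mean widths of the $\mathcal Z_c$ does not depend on the numbering. Exchanging $G$ and $G'$ shows that the two sums are equal, so $\mathcal Z_c=\mathcal Z'_c$ for every $c$.

Up to a linear term and a fixed positive factor, the support function of $\mathcal Z_c$ is $p\mapsto\sum_{j\in c}\mu_j|p\cdot\xi_j|$. The vectors $\xi_j$, $j\in c$, are distinct because there are no twins, and they have first coordinate one. Hence the hyperplanes of nonsmoothness determine the $\xi_j$, and the jumps of the gradient determine the $\mu_j$.

This matches all non-sources, with their masses and columns. A source, if present, carries the remaining mass. Its column is determined by $F_a(0)=i_0\sum_jb_{aj}\mu_j=F'_a(0)$. ∎

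**Corollary 1.** *If any two sources of $G$ are twins, then $\hat G$ is, up to isomorphism, the unique smallest network with the optimal values of $G$. For rational networks, deciding whether $d(G,G')=0$ is polynomial-time equivalent to graph isomorphism.*

*Proof.* Merging the sources and then the twins of any competitor yields $\hat G$. These operations take polynomial time, and isomorphism of weighted networks reduces to graph isomorphism. Conversely, two graphs of equal order are isomorphic exactly when their lumpings are. ∎

### B. Minimality among Control Systems

We now allow competitors that are not networks. Consider a system
$$\partial_t\xi=g_0(\xi)+\sum_lw_l\,g_l(\xi),\qquad y=H(\xi),\qquad \xi\in\mathbb R^p, \tag{4}$$
with a fixed initial state, controls in a box, locally Lipschitz $g_l$ and $H$, and uniformly bounded trajectories on $[0;T]$. This includes every CCRN with bounded trajectories.

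**Theorem 2 (Minimal Dimension).** *Let $\eta>0$, and let the rows of $G$ be distinct and nonzero, as in any lumped undirected network without isolated nodes. If (4) has the same optimal value as $G$ for every cost, then $p\ge2|V|$.*

*Proof.* By the argument of Lemma 1, the output set of (4) is $\mathcal Y(G)$. Fix $0<t_0<t_1<T$ and a measurable input $\sigma:[t_0;T]\to\{\underline\alpha,\overline\alpha\}$ that takes both values on sets of positive measure in every interval. We apply $\sigma$ at all nodes.

Suppose $\Phi$ agrees along two $\sigma$-solutions on an interval. By differentiation and continuity, both $f_{\underline\alpha}\Phi$ and $f_{\overline\alpha}\Phi$ agree there. So equal totals on an interval imply equal values of all $\Phi\in\mathcal O$. Likewise, a solution of the variational equation that annihilates the differentials of the totals on an interval annihilates every $d\Phi$, $\Phi\in\mathcal O$.

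By Lemma 2, the states reachable at $t_1$ with input $\sigma$ on $[t_0;t_1]$ contain an open set. Choose $x^*$ in it such that $F$ has distinct entries. Let $\Gamma(x)$ be the curve of totals on $[t_1;T]$ produced by $\sigma$ from the state $x$.

If $d\Gamma(x^*)v=0$, then for all $\phi$,
$$0=d\Phi_1(\phi)v=\langle v_S\phi(F)+S\phi'(F)Bv_I\rangle .$$
Hermite interpolation gives $v_S=0$ and $Bv_I=0$. Then $d\Phi_0(\phi)v=0$ gives $v_I=0$. So $d\Gamma(x^*)$ is injective.

Injectivity persists when we replace $\sigma$ on $[t_1;T]$ by a step function with values in $\{\underline\alpha,\overline\alpha\}$ that is close enough in $L^1$. We do so. On a small ball $\Omega$ around $x^*$,
$$|x-\tilde x|\le C\|\Gamma(x)-\Gamma(\tilde x)\|_\infty . \tag{5}$$

For each $x\in\Omega$, choose a trajectory that passes through $x$ at $t_1$ and uses $\sigma$ after $t_0$. Let $y_x$ be its totals. Choose a control $w_x$ of (4) with output $y_x$, and let $\xi(x)$ be the corresponding state at $t_1$.

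Given $x,\tilde x\in\Omega$, put $e=|\xi(x)-\xi(\tilde x)|$. Run (4) with $w_{\tilde x}$ until $t_1$ and with $w_x$ afterwards. The output $y$ equals $y_{\tilde x}$ before $t_1$ and is within $O(e)$ of $\Gamma(x)$ after $t_1$. It is also the curve of totals of some trajectory $\bar x$ of $G$, with control $\bar u$.

On $[t_0;t_1]$, identity (2) forces $\bar u=\sigma$. Hence all of $\mathcal O$ agrees at $\bar x(t_1)$ and $\tilde x$. Under a constant extremal input, observables are analytic in time with derivatives in $\mathcal O$, so this agreement propagates. Thus $\Gamma(\bar x(t_1))=\Gamma(\tilde x)$.

On each of the finitely many steps of $\sigma$ after $t_1$, (2) gives $\int\|(\bar u-\sigma)\bar S\|_1=O(e)$. By Gronwall's inequality, $y$ is within $O(e)$ of $\Gamma(\bar x(t_1))$ after $t_1$.

Now (5) yields $|x-\tilde x|=O(|\xi(x)-\xi(\tilde x)|)$. So $\Omega\subset\mathbb R^{2|V|}$ is a Lipschitz image of a subset of $\mathbb R^p$, and $p\ge2|V|$. ∎

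**Example 2.** In Example 1, some cost distinguishes the hexagon from the two triangles. If $\eta>0$, each of these graphs requires twelve state variables, although two suffice under a common control.

## V. Approximate Optimality-preserving Reduction

Fix an integer $\Delta$. Let $\mathcal G_\Delta$ consist of the undirected networks whose $B$ is the adjacency matrix of a simple graph with degrees in $[1;\Delta]$. Their masses are constant on connected components, and uniform masses give ordinary graphs.

A $k$-coloring of $G\in\mathcal G_\Delta$ determines the law of the colored $r$-ball around a $\mu$-random root. Let $\mathcal Q_{r,k}(G)$ be the set of these laws. Let $d_{r,k}(G,G')$ be the Hausdorff distance between such sets in total variation. A sequence converges *locally-globally* if it is Cauchy for every $d_{r,k}$ [7].

For a symmetric measure $\nu$ on pairs of nodes, define the energy $\mathcal D(g)=\sum_{j,l}\nu(j,l)|g_j-g_l|^2$. We write $1_a$ for the indicator of color $a$.

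**Proposition 3 (Transfer of Colorings).** *For all $k$ and $\kappa>0$ there is a computable $\delta>0$ with the following property. Let $G\in\mathcal G_\Delta$ have a proper $k$-coloring $\chi$ that is constant on twin classes, and put $n_a=B1_a$. Let $G'$ be undirected and $\Delta$-bounded with $d(G,G')\le\delta$. Then there is a map $(\chi',n')$ on $V'$, constant on twin classes and taking only values taken by $(\chi,n)$, such that:*

*(a) the laws of $(\chi,n)$ and $(\chi',n')$ are within $\kappa$ in total variation;*

*(b) $\|B'1_a-n'_a\|_1\le\kappa$ for every color $a$;*

*(c) if $n_a\le1$ for all $a$, then $\mathcal D(B'g)\le\kappa$ whenever $|g|\le1$, where*
$$\nu(j,l)=1_{\chi'_j=\chi'_l}\sum_i\mu'_i\,b'_{ij}\mu'_j\,b'_{il}\mu'_l .$$

The proof is postponed to Section VII.

### A. Characterization

A *local model* is a system $\partial_tx_i=f(x_i,(Bx)_i,u_i)$ in which $f$ is polynomial and affine in $u_i$. Its controls lie in a box, its nodes share one initial state, and its trajectories are bounded uniformly over $\mathcal G_\Delta$. Costs act on $\langle x\rangle$ as in Definition 2. System (1) is an example.

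**Theorem 3 (Stable Reconstruction).** *The following hold uniformly for $G,G'\in\mathcal G_\Delta$.*

1. *For all $r,k,\varepsilon$ there is a computable $\delta>0$ such that $d(G,G')\le\delta$ implies $d_{r,k}(G,G')\le\varepsilon$.*
2. *For every local model and $\varepsilon>0$ there are $r,k$ and $\delta>0$ such that, if $d_{r,k}(G,G')\le\delta$, all its optimal values on $G$ and $G'$ differ by at most $\varepsilon$.*

*In particular, the optimal vaccination values of a sequence in $\mathcal G_\Delta$ converge for every cost if and only if the sequence converges locally-globally.*

*Proof.* For 1), we first transfer *stars*. The star of a node is its color together with the multiset of its neighbors' colors.

Let $\chi_0$ be any coloring of $G$. Label the twin classes with $\Delta^2+1$ labels so that distinct classes within distance two have different labels. Let $\chi(i)$ consist of the label of the class of $i$ and the multiset of $\chi_0$-colors in that class. Classes have at most $\Delta$ members, so the number of colors is bounded. Apply Proposition 3. Since $B'1_a$ is integer-valued, it equals $n'_a$ outside mass $O(\kappa)$.

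Let $\tau(G)$ be the mean number of ordered pairs of neighbors of a node that are equal or twins. Then
$$\tau(G')\le\sum_a\langle(B'1_a)^2\rangle=\sum_a\langle n_a^2\rangle+O(\kappa)=\tau(G)+O(\kappa).$$
By symmetry, $\tau(G)\le\tau(G')+O(\kappa)$. So all nodes of $G'$ outside mass $O(\kappa)$ are *good*: they satisfy $B'1_a=n'_a$ for all $a$, and their equally colored neighbors are twins.

At a good node, the neighbors of a given color form a whole twin class, whose size is that of the multiset recorded in the color. Define $\chi'_0$ by distributing the recorded multiset over every twin class of the correct size, and arbitrarily elsewhere. Consider a class whose members and neighbors are good. The distribution of its $\chi'_0$-stars is the same function of $(\chi',n')$ as in $G$. By (a), the star laws of $\chi_0$ and $\chi'_0$ differ by $O(\kappa)$.

The passage from stars to balls is known (see [15]), and we include it to show that it is effective. Choose a labeling $\ell$ of $G$, with boundedly many labels, that is injective on every $(r+1)$-ball. Let $\chi_1(i)$ record all sequences of $(\ell,\chi_0)$ read along walks of length at most $r+1$ from $i$. Transfer its star law to a coloring $\chi'_1$, with error $\kappa$. The first entries of the recorded sequences define labels and colors on $G'$.

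Outside mass $O(\kappa)$, every star in the $(r+1)$-ball of a node $v\in V'$ occurs in $G$. For such $v$, induction on the length shows that $\chi'_1(v)$ lists exactly the sequences read along walks from $v$. Matching labels therefore maps the $(r+1)$-ball of $v$ onto that of any $i\in V$ with $\chi_1(i)=\chi'_1(v)$.

Thus the mean ball size in $G'$ is at least that in $G$, up to $O(\kappa)$. The reverse inequality holds by symmetry, so the map is bijective outside mass $O(\kappa)$. In that case it is an isomorphism of colored $r$-balls, because two of their nodes are adjacent exactly when their labels are consecutive in a recorded sequence. This proves 1).

For 2), cut off $f$ outside the bound on trajectories, making it bounded and globally Lipschitz. Average each control over intervals of length $s$ and round it to a grid of mesh $s$. This changes its primitive by $O(s)$. Integration by parts and Gronwall's inequality show that the trajectory changes by $O(s)$ at every node.

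The control is now a coloring by finitely many step functions. The $r$-th Picard iterate at a node depends only on its colored $r$-ball, and has error $O(C^r/r!)$. So the curve $\langle x\rangle$ is uniformly approximated by a fixed linear function of the law of that ball. This gives 2).

For the last claim, the sets $\mathcal Y(G)$ form a precompact family by the Arzelà–Ascoli theorem. Two limit sets with equal optimal values coincide, as in Lemma 1. Hence convergence for every cost is equivalent to being Cauchy for $d$. ∎

### B. Size of Reduced Networks

Lumping produces weighted networks, so a lower bound on size should allow them. Let $N_\Delta(\varepsilon)$ be the least $N$ such that every $G\in\mathcal G_\Delta$ is within $d$-distance $\varepsilon$ of an undirected $\Delta$-bounded network with at most $N$ nodes.

We first show that the weights can be rounded away. The next lemma adapts the argument of Kun [11] to weighted graphs.

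**Lemma 3.** *Let $\nu$ be a symmetric nonnegative measure on $V\times V$ with marginal $\pi>0$, and let $(Wg)_j=\pi_j^{-1}\sum_l\nu(j,l)g_l$. Suppose $\mathcal D(Wg)\le\epsilon^3$ whenever $|g|\le1$. Then some partition of $V$ separates pairs of total $\nu$-mass $O(\epsilon)$, and every $g$ with $|g|\le1$ is within $O(\epsilon+\sum\nu(j,l)|g_j-g_l|)$ in $L^1(\pi)$ of a function constant on its blocks.*

*Proof.* Write $\partial A=\nu(A\times A^c)$. Call $A$ bad if $\mathcal D(W1_A)>\epsilon^2\pi(A)$. Let $P_0$ be the union of a maximal disjoint family of bad sets. Averaging over random signs gives $\sum\mathcal D(W1_A)\le\epsilon^3$ for this family, so $\pi(P_0)\le\epsilon$.

Suppose $A$ avoids $P_0$ and $\partial A\le\pi(A)/20$. Put $g=W1_A$, so that $\|g-1_A\|_{L^1(\pi)}=2\partial A$. By Cauchy–Schwarz,
$$\int_0^12z\,\partial(g>z)\,dz=\tfrac12\sum\nu(j,l)|g_j^2-g_l^2|\le\sqrt{\mathcal D(g)}\,\|g\|_{L^2(\pi)}\le\epsilon\pi(A).$$
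Hence some superlevel set $A^*$, at a level in $[1/3;2/3]$, has $\partial A^*\le3\epsilon\pi(A)$ and $\pi(A\triangle A^*)\le0.3\pi(A)$.

Given $P_0,\dots,P_{m-1}$, choose a nonempty set $A_m$ of least mass that avoids them and satisfies $\partial A_m\le\pi(A_m)/20$. Let $P_m$ be $A_m^*$ minus the earlier blocks. Then $0.7\pi(A_m)\le\pi(P_m)\le1.3\pi(A_m)$. When no choice remains, let $P_\infty$ be the rest.

Every separated pair meets $P_0$ or is separated by some $A_m^*$. Thus $\sum_P\partial P=O(\epsilon)$, and $\pi(P_\infty)\le20\,\partial P_\infty=O(\epsilon)$.

For $1\le m<\infty$, minimality of $A_m$ gives $\pi(A')\le20\,\partial A'$ whenever $A'\subset P_m$ has at most half the mass of $P_m$. Given any set $A$, apply this to the smaller of $P_m\cap A$ and $P_m\setminus A$, and sum over $m$. It follows that $1_A$ is within $O(\partial A+\epsilon)$ of its block average. Integrating over the superlevel sets of a function completes the proof. ∎

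**Proposition 4 (Rounding).** *For every $\varepsilon>0$ there is a computable $\delta>0$ with the following property. If an undirected $\Delta$-bounded network with $N$ nodes is within $\delta$ of a twin-free member of $\mathcal G_\Delta$, then it is within $\varepsilon$ of a member of $\mathcal G_\Delta$ with at most $N$ nodes.*

*Proof.* We use a perturbation bound. For two $\Delta$-bounded networks on the same nodes, applying the same control and Gronwall's inequality in $L^1(\mu_1)$ gives
$$d(G_1,G_2)=O\Big(\|\mu_1-\mu_2\|_{\ell^1}+\sup_{|g|\le1}\|(B_1-B_2)g\|_{L^1(\mu_1)}\Big). \tag{6}$$

Color the twin-free graph with $\Delta^2+1$ colors so that nodes within distance two differ. Apply Proposition 3 and drop the primes, so that $B$ now belongs to the weighted network. Call a quantity *small* if it is at most $C\kappa^c$ for computable constants $C,c>0$.

*Step 1: a partition into approximate twins.* Since $n_a\in\{0,1\}$, (b) shows that
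$$\textstyle\sum_a\langle B1_a\cdot|1-B1_a|\rangle\ \text{ is small}. \tag{7}$$
The marginal of $\nu$ has density $p=\sum_a1_aB^21_a\le\Delta^2$. By self-adjointness, the sum in (7) bounds $\|p-B1\|_1$. Also, $B1$ is close to $\sum_an_a\ge1$. Hence $p\ge1/2$ outside a small mass.

For $|g|\le1$ we have $Wg=p^{-1}\sum_a1_aB^2(1_ag)$ and $|Wg|\le1$. By (c), the numerator and the denominator have small energy, since $\nu$ charges only pairs of equal color. Thus $\mathcal D(Wg)$ is small.

Apply Lemma 3 where $p>0$, put the other nodes in one block, and split all blocks by color. The separated pairs have small $\nu$-mass. Let $E$ be $\mu$-averaging on the blocks. By (c) and Lemma 3, $\sup_{|g|\le1}\|(B-EB)g\|_1$ is small. By self-adjointness, the same holds for $B-BE$, and hence for $B-EBE$.

By (6), we may replace $B$ by $EBE$. The nodes of each block are then twins, and we merge them. The resulting operator has entries $w(P,Q)=e(P,Q)/\mu(P)$, where $e(P,Q)=\langle1_PB1_Q\rangle$ is symmetric.

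*Step 2: the entries are almost zero or one.* If $Q$ has color $a$, then
$$|1-EB1_Q|\le|1-B1_a|+B(1_a-1_Q)+|(B-EB)1_Q| .$$
Multiply by $B1_Q$, take means, and sum over $Q$. The left side becomes $\sum_{P,Q}e(P,Q)|1-w(P,Q)|$.

The first term on the right gives (7), and the second gives the $\nu$-mass of the separated pairs. The third is at most $\Delta(\sum_Q\|(B-EB)1_Q\|_2^2)^{1/2}$. This is small too, as one sees by averaging over $g=\sum_Q\pm1_Q$.

*Step 3: rounding.* Choose a small $\zeta$ such that $\kappa$ and all preceding errors are at most $\zeta^3$. Join distinct blocks $P,Q$ if both $w(P,Q)$ and $w(Q,P)$ are within $\zeta^2$ of one. This discards $e$-mass $O(\zeta)$, by Step 2 and because $n_a=0$ on color $a$. As the rows of $w$ sum to at most $\Delta$, the degrees are at most $\Delta$ for small $\zeta$.

Along an edge, $\log\mu(P)$ changes by $O(\zeta^2)$. Round these logarithms down to a randomly shifted grid of mesh $\zeta$, and delete the edges whose ends receive different values. Some shift deletes $e$-mass $O(\zeta)$.

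The isolated blocks have mass $O(\zeta)$, because $B1$ is close to a function that is at least one. Remove them and normalize the rounded masses. The result lies in $\mathcal G_\Delta$, and by (6) the total error is $O(\zeta)$. ∎

**Theorem 4 (Uncomputable Size).** *The number $N_\Delta(\varepsilon)$ is finite for every $\varepsilon>0$. If $\Delta\ge3$ and the model parameters are rational, no computable function bounds $m\mapsto N_\Delta(1/m)$ from above.*

*Proof.* Finiteness is Alon's compactness argument (see [9]): $\mathcal G_\Delta$ is totally bounded for $d$, so it contains a finite $\varepsilon$-net.

For the second claim we use [9, Theorem 3]. It states that no computable function $N(\varepsilon,r)$ has the following property: for every graph of maximum degree at most three, some such graph with at most $N(\varepsilon,r)$ vertices has the same frequency of each rooted $r$-ball up to $\varepsilon$. We construct such a function from a computable bound on $N_\Delta$.

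Let $G_0$ have maximum degree at most three. Replace each vertex by a triangle, attaching its edges to different corners. The resulting graph $G$ lies in $\mathcal G_3$ and has no twins.

Let $\kappa>0$. The assumed bound, Proposition 4 and Theorem 3 give $G_1\in\mathcal G_\Delta$, of computably bounded size $N$, whose law of $(2r+3)$-balls is within $\kappa$ of that of $G$. Put $M=\lceil N/\kappa\rceil$, and take $\lfloor M\mu_i\rfloor$ copies of each component of node mass $\mu_i$. This gives an ordinary graph with at most $M$ vertices and the same ball law up to $O(\kappa)$.

Call a triangle clean if each of its vertices has degree at most three and lies in no other triangle. Contract the clean triangles, and discard all other vertices and repeated edges. The result has maximum degree at most three.

Applied to $G$, this operation returns $G_0$. The $(2r+3)$-ball of a vertex determines whether it lies in a clean triangle, and it determines the $r$-ball of that triangle after contraction. So the contracted graph has the $r$-ball frequencies of $G_0$ up to $O(\kappa)$, contradicting [9]. ∎

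**Remark 1.** Independent controls are responsible for Theorem 4. Under a common control, group the nodes by their unfolded trees of depth $r$ and average $B$ over these $2^{O(\Delta^r)}$ blocks. This preserves the first $r$ Picard iterates, so the error is $O(C^r/r!)$. Then $\exp(\varepsilon^{-o(1)})$ nodes suffice.

## VI. Conclusion

For vaccination over networks, merging sources and twins is the only exact reduction to another network, even when costs see just two totals from one initial condition. Under the assumptions of Theorem 2, no system of the form (4) is smaller. On $\mathcal G_\Delta$, approximate preservation of optimal values amounts to local-global approximation, and the size required of a reduced network has no computable bound when $\Delta\ge3$.

These results concern reductions that preserve all costs on the totals, and a single prescribed cost may allow more. Theorem 4 concerns reduced models that are again undirected $\Delta$-bounded networks. We leave open the analogue of Theorem 3 for directed graphs and for unbounded degrees.

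## VII. Proof of Proposition 3

We choose, in this order, a small time $t<T/2$, an integer $M$, a time $s\le t$, finitely many test functions, and $\delta$. Constants in $O(\cdot)$ depend only on $k$, $\Delta$ and the model parameters. The symbol $o(1)$ denotes an error that tends to zero with $\delta$ once the earlier choices are fixed. It does so at a computable rate, uniformly in the networks, the coloring and $g$. It suffices to prove (a)–(c) with error $O(t)+o(1)$.

*Step 1: encoding.* Let $\mathcal N(i)$ be the set of neighbors of $i$ in $G$. Choose a labeling $\ell$, with boundedly many labels, that is injective on every 2-ball. Let $\psi(j)$ consist of $\ell(j)$ and the set of triples
$$\big(\ell(\mathcal N(i)),\chi(i),n(i)\big),\qquad i\in\mathcal N(j).$$
Two neighbors of $j$ with the same first entry are twins, so they give the same triple. Therefore the $\psi$-colors of $\mathcal N(i)$ determine $(\chi(i),n(i))$: read off $\ell(\mathcal N(i))$, and look up its triple at any neighbor.

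Number the possible $\psi$-colors $0,\dots,k_1-1$. Take $M\ge(\Delta+1)^{k_1}/\rho$, with $\rho$ from Lemma 2. Then $G$ can reach at time $t$ a state $x$ in which every $MI_j$ is an integer and
$$MI_j\equiv(\Delta+1)^{\psi(j)}\pmod{(\Delta+1)^{k_1}} .$$
The last $k_1$ digits of $MF_i$ in base $\Delta+1$ count the neighbors of $i$ of each $\psi$-color. So $F_i$ determines the *code* $(\chi(i),n(i))$.

Let $\Lambda\subset M^{-1}\mathbb Z\cap(0;\Delta]$ be the set of values of $F$. There are only finitely many possibilities for $\Lambda$ and its codes, so all choices below can be made uniformly.

*Step 2: transferring separated states.* In any state of either network, give node $i$ the code of the point of $\Lambda$ nearest to $F_i$, breaking ties by a fixed rule. Call the state *$\varrho$-separated* if:

(i) the nodes with $\operatorname{dist}(F_i,\Lambda)>\varrho/M$ have mass $o(1)$;

(ii) $\langle1_aB1_a\rangle=o(1)$ for every color $a$.

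A *test function* is a bounded function that is smooth on the closed $0.1/M$-neighborhood of $\Lambda$.

*Claim.* Fix $0<\varrho\le0.05$ and finitely many test functions. For each reachable $\varrho$-separated state of one network, the other network has a $2\varrho$-separated state, reachable at the same time, with the same values up to $o(1)$ of
$$\Phi_1(\phi),\qquad\Phi_2(\phi,\tilde\phi),\qquad\big\langle S\,\big(B(S1_a\phi(F))\big)^2\big\rangle \tag{8}$$
for all colors $a$ and all these test functions $\phi,\tilde\phi$.

To prove the claim, approximate by polynomials in $C^1[0;\Delta]$. Propositions 1 and 2 then match any finite family of $\Phi_1,\Phi_2,\Phi_3$ with smooth arguments up to $o(1)$, provided $h(0)=0$.

Include $\Phi_1$ of a nonnegative function that vanishes within $\varrho/M$ of $\Lambda$ and equals one beyond distance $2\varrho/M$. Since $S$ is bounded below, the matching state satisfies (i). In both states, we may now alter a test function outside the $0.1/M$-neighborhood of $\Lambda$ at a cost of $o(1)$. In particular, we may make it smooth and zero at the origin. This matches the first two quantities in (8). Applied to the color indicators, it also gives (ii).

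For the third quantity, take smooth $h,q$ supported within $0.25/M$ of the points of color $a$, with $h=zq'=\phi$ within $0.1/M$ of these points. The first summand of $\Phi_3(q,h)$ is then the desired quantity up to $o(1)$. In the second summand, $|\theta|$ is at most a fixed multiple of $1_aB1_a$. So that summand is $o(1)$ in both states, by (ii). The claim follows.

*Step 3: proof of (a) and (b).* Since $\chi$ is proper, the state $x$ is $0.01$-separated. Let $x'$ be its match in $G'$, and let $(\chi',n')$ be the codes of $x'$. They are functions of $F'$, and hence constant on twin classes. Since $S$ and $S'$ equal $s_0+O(t)$ at every node, matching $\Phi_1$ on the indicators of the codes gives (a).

Regard $n_a$ as a test function. The quantity
$$\big\langle S\,\big(B(S1_a)-s_0n_a(F)\big)^2\big\rangle$$
is a linear combination of those in (8). It is $O(t^2)$ at $x$, so it is $O(t^2)+o(1)$ at $x'$. This gives (b).

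*Step 4: an inequality valid in every graph.* Assume now that $n_a\le1$ for all $a$. By (a) and (b), the total mass of $\nu$ is
$$|\nu|=\sum_a\langle(B'1_a)^2\rangle=\langle B1\rangle+O(t)+o(1). \tag{9}$$
For a frequency $\lambda$ to be fixed below, consider
$$\Psi=\sum_a\big\langle S\big(|B(S1_a)|^2+|B(S1_ae^{\mathrm i\lambda F})|^2\big)\big\rangle .$$
This is a sum over pairs of equally colored neighbors $j,l$ of a node, with nonnegative factors $1+\cos\lambda(F_j-F_l)$. In $G$, keeping only the pairs with $j=l$ shows that every state reachable by time $2t$ satisfies
$$\Psi\ge2s_0^3\langle B1\rangle-O(t). \tag{10}$$

Choose $s\le t$ so small that $F$ moves by at most $0.01/M$ in time $s$ under any control. Let $x''$ be any state reached from $x'$ after time $s$. It is $0.03$-separated, and its colors agree with $\chi'$ outside mass $o(1)$. Hence
$$\Psi(x'')=s_0^3\sum_{j,l}\nu(j,l)\big(1+\cos\lambda(F''_j-F''_l)\big)+O(t)+o(1).$$
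Apply the claim from $G'$ back to $G$, with the test functions $1$, $\cos\lambda z$ and $\sin\lambda z$. Then (10) holds for $x''$ up to $o(1)$. Together with (9), this yields
$$\mathcal D(e^{\mathrm i\lambda F''})=2\sum_{j,l}\nu(j,l)\big(1-\cos\lambda(F''_j-F''_l)\big)=O(t)+o(1). \tag{11}$$

*Step 5: proof of (c).* Let $|g|\le1$ and $c_0=i_0e^{-\gamma T}/2$. Every point of $\Lambda$ is at least $\max(2c_0,1/M)$, so $F'\ge c_0$ outside mass $o(1)$. Put $\tilde g=g1_{F'\ge c_0}$.

Choose a constant $c>0$, depending only on $\Delta$ and the model parameters, such that the control $\alpha_0-c\tilde g/(S'F')$ is admissible. Here the quotient is evaluated at $x'$, and is zero where $\tilde g=0$. Continue from $x'$ for time $s$, once with this constant control and once with $\alpha_0$. By Taylor's formula, the resulting forces of infection satisfy, at every node,
$$F^{(1)}-F^{(0)}=\tfrac12cs^2B'\tilde g+O(s^3).$$

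Set $\lambda=2/(c\Delta s^2)$, which does not depend on $g$. Then $\lambda(F^{(1)}-F^{(0)})=B'\tilde g/\Delta+O(s)$. The square root of the energy is subadditive under products of functions of modulus one. Applying (11) to both continuations therefore gives
$$\mathcal D(e^{\mathrm iB'\tilde g/\Delta})=O(t)+o(1).$$

The map $z\mapsto e^{\mathrm iz}$ is bi-Lipschitz on $[-1;1]$, so the same bound holds for $\mathcal D(B'\tilde g)$. Finally, $\|B'(g-\tilde g)\|_2=o(1)$, and the marginal of $\nu$ is at most $\Delta^2\mu'$. Hence $\mathcal D(B'g)=O(t)+o(1)$. ∎

## References

[1] K. G. Larsen, D. Toller, M. Tribastone, M. Tschaikowski and A. Vandin, "Optimality-preserving reduction of chemical reaction networks," arXiv:2301.08553, 2023.

[2] D. Toller, M. Tribastone, M. Tschaikowski and A. Vandin, "Coarse-graining complex networks for control equivalence," arXiv:2312.07421, 2023.

[3] A. Jiménez-Pastor, D. Toller, M. Tribastone, M. Tschaikowski and A. Vandin, "Proper lumping for positive bilinear control systems," arXiv:2312.08831, 2023.

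[4] A. Ovchinnikov, I. Pérez Verona, G. Pogudin and M. Tribastone, "CLUE: Exact maximal reduction of kinetic models by constrained lumping of differential equations," arXiv:2004.11961, 2020.

[5] J.-F. Delmas, D. Dronnier and P.-A. Zitt, "Equivalence by coupling for heterogeneous SIS models," arXiv:2509.04898, 2025.

[6] B. Bollobás and O. Riordan, "Sparse graphs: Metrics and random models," *Random Structures & Algorithms*, vol. 39, 2011.

[7] H. Hatami, L. Lovász and B. Szegedy, "Limits of locally-globally convergent graph sequences," *Geometric and Functional Analysis*, vol. 24, 2014.

[8] "Local-global convergence and optimal control on graphings," arXiv:2612.17380, 2026.

[9] C. Lyons, G. Terlov and Z. Vidnyánszky, "The ineffectiveness of the regularity lemma for bounded degree graphs," arXiv:2505.06215, 2025.

[10] L. Bowen, M. Chapman, A. Lubotzky and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110; L. Bowen, M. Chapman and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

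[11] G. Kun, "On sofic approximations of property (T) groups," arXiv:1606.04471, 2016.

[12] R. Hermann and A. J. Krener, "Nonlinear controllability and observability," *IEEE Transactions on Automatic Control*, vol. 22, 1977.

[13] H. J. Sussmann, "Single-input observability of continuous-time systems," *Mathematical Systems Theory*, vol. 12, 1979.

[14] M. Fliess, J. Lévine, P. Martin and P. Rouchon, "Flatness and defect of non-linear systems: Introductory theory and examples," *International Journal of Control*, vol. 61, 1995.

[15] Á. Backhausz and B. Szegedy, "Action convergence of operators and graphs," *Canadian Journal of Mathematics*, vol. 74, 2022.
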